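# Global Solutions to Nested Polynomial Optimization Problems of Exponential Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composition of $p$ quadratics has order $2^p$ and can have exponentially many wells. We show that such a potential in $\mathbb R^n$, perturbed by an arbitrary quadratic, can be globally minimized in time polynomial in $n$, $p$ and the number of bits in the data and the answer. On a bounded region the method also allows layers of any degree, a fixed number of nonconvex constraints, and energies at a fixed number of intermediate levels. Two further extensions are NP-hard already for $n=1$: adding a second composition, and placing energies at an unrestricted number of levels. Counting the local minimizers is #P-hard.

**Key Words:** Canonical polynomials; global optimization; quadratic maps; critical values; computational complexity.

## 1. Primal Problem and Motivation

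Our model problem is
$$(\mathcal P_{n,p})\qquad \min\left\{P(x)=f_p\circ\cdots\circ f_1(\Lambda(x))+\tfrac12x^TAx-h^Tx\ \middle|\ x\in\mathbb R^n\right\},$$
where $p\ge1$, $f_i(y)=\frac12a_iy^2+b_iy+c_i$ with $a_i>0$, $\Lambda$ is a strictly convex quadratic, and $A$ is any symmetric matrix. The order of $P$ is $2^{p+1}$.

Nested potentials of this kind serve as models of high-order phase transitions [2]. T. K. Gao [1] used a sequential canonical dual transformation to solve the 8th order case with $A=0$ and isotropic $\Lambda$. For $h\ne0$, the global minimizer there comes from the largest root of a dual equation, that is, from the outermost well. Once $A\ne0$ or constraints are present, it can lie in any of exponentially many wells. We ask whether the problem remains tractable as the depth $p$ grows.

We answer this for a larger class. A *chain* is a composition $F=f_p\circ\cdots\circ f_1$ of nonconstant univariate polynomials, specified by the dense coefficient lists of its layers. Given polynomials $Q=(q_1,\dots,q_k)$ of degree at most two on $\mathbb R^n$, a *$Q$-polynomial* is a function $G(Q(x))$, where $G$ is a densely encoded polynomial. Let $P_0,u_0,C_1,\dots,C_s$ be $Q$-polynomials, let $F_1,\dots,F_m$ be chains, and let $g_1,\dots,g_m$ be univariate polynomials. With $u_j=F_j(u_{j-1})$, the general problem is
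$$(\mathcal P)\qquad \min\Big\{P(x)=P_0(x)+\sum_{j=1}^m g_j(u_j(x))\ \Big|\ \|x\|^2\le R,\ \ C_i(x)\le0,\ \ |u_1(x)|,\dots,|u_m(x)|\le R\Big\},$$
where $R\ge1$. When $m=1$ we also allow the *coupled form*, in which the objective and the $C_i$ are arbitrary polynomials in $(Q(x),u_1(x))$.

All data are rational, and time means bit operations. As in [5], *solving to accuracy* $\varepsilon\in(0,1)$ means doing one of two things:

- correctly reporting infeasibility; or
- returning a rational $\hat x$ that violates each constraint by at most $\varepsilon$ and has $P(\hat x)\le P(x)+\varepsilon$ for every feasible $x$, together with the value $P(\hat x)$ to within $\varepsilon$.

The closest algorithms are those for a fixed number of quadratics, due to Barvinok [3], Grigoriev and Pasechnik [4], Bienstock [5], and Kamminga and Rudolph [6]. Their bounds are exponential in $p$, whether one expands the chain or introduces an equation for each layer. Balada Gaggioli, Henrion and Korda [7] give convergent semidefinite hierarchies for more general compositions. For polynomials given by arbitrary straight-line programs, detecting a real root is NP-hard even in one variable [9], following ideas of Plaisted [8]. We know of no earlier algorithm for $(\mathcal P_{n,p})$ with general $A$ that is polynomial in $p$, even for $n=1$.

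Section 2 shows that, seen from any one point, a chain can be replaced by a few polynomials of low degree. Section 3 uses this to solve $(\mathcal P)$ in polynomial time for fixed $k,s,m$, and then solves $(\mathcal P_{n,p})$. Section 4 proves the hardness results, and Section 5 gives applications.

## 2. A Chain and Its Local Models

Call a number *moderate* if it is bounded by $2^{\mathrm{poly}(\text{input length})}$, with such a bound computable in polynomial time. Tolerances count as input. For an interval $I$, let $2I$ be the concentric interval of twice the length. We use the standard polynomial-time routines for algebraic numbers and for approximating roots of dense polynomials [10].

The *orbit* of $t_0\in\mathbb C$ is given by $t_i=f_i(t_{i-1})$. The *tails* of $F$ are $F^{[i]}=f_p\circ\cdots\circ f_{i+1}$.

**Lemma 1.** *Given a chain $F$ and $R\ge1$, there are moderate numbers $B_0,\dots,B_p=R$ and $L\ge1$ with the following properties.*

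*(a) If $|t_i|\le B_i$, then $|t_{i-1}|\le B_{i-1}$.*

*(b) Call an orbit bounded if $|t_i|\le B_i+2$ for all $i$, which holds whenever $|F(t_0)|\le R$. Along a bounded orbit, $|F^{[i]}(w)-t_p|\le L|w-t_i|$ whenever $|w-t_i|\le1/L$.*

*(c) For algebraic $t_0$, the orbit can be computed to any requested number of bits in polynomial time, until it is either completed and found bounded, or found to escape, meaning $|t_j|>B_j$ for some $j$. After an escape, $|t_i|>B_i$ for all $i\ge j$.*

*Proof.* Let $\alpha_i$ be the leading coefficient of $f_i$, and $\|f_i\|$ the largest modulus of its coefficients. Cauchy's root bound gives (a) with $B_{i-1}=1+(B_i+\|f_i\|)/|\alpha_i|$. This recursion is affine, so all $B_i$ are moderate.

Let $L_i\ge1$ be a moderate Lipschitz constant of $f_i$ on $|w|\le B_{i-1}+3$, and put $L=\prod L_i$. A perturbation of size at most $1/L$ never grows beyond $1$, which gives (b). For (c), round after each layer using $O(\log(2pL))$ extra bits, and stop when a computed modulus exceeds $B_i+1$. The last assertion follows from (a). $\square$

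The number of critical points of $F$ is in general exponential, but the number of critical values is not. By the chain rule, every critical value of $F$, or of a tail, has the form
$$F^{[i-1]}(\zeta),\qquad f_i'(\zeta)=0,\quad 1\le i\le p.\tag{1}$$
There are fewer than $\nu=\sum\deg f_i$ such numbers. On a disc that avoids them, all inverse branches are univalent.

We control these branches by Koebe's theorems [11]. If $\phi$ is univalent on $|y-c|<\rho$ and $\ell=\rho|\phi'(c)|$, then its image contains the disc $|t-\phi(c)|<\ell/4$, and
$$|\phi(y)-\phi(c)|\le \frac{\ell\,\theta}{(1-\theta)^2},\qquad \theta=|y-c|/\rho.\tag{2}$$

This use of inverse branches is classical in complex dynamics. Moroz [12] uses piecewise low-degree models to evaluate and solve dense polynomials. What matters below is that the number of pieces depends on the sum of the degrees of the layers, rather than on their product.

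**Theorem 1.** *Given a chain $F$, $R\ge1$ and $0<\eta<1$, one can compute in polynomial time a family $\mathcal J$ of intervals covering $[-R,R]$. Given also a real algebraic number $t_0$, one can compute in polynomial time a family $\mathcal I(t_0)$ of $O(\nu\log(2\nu R/\eta))$ intervals $I$, each with a polynomial $T_I\in\mathbb Q[t]$ of degree $O(\log(2R/\eta))$. All intervals are closed, nondegenerate and rational, and the following hold.*

*(i) $|F-T_I|\le\eta$ on $2I$.*

*(ii) Let $J\in\mathcal J$, and let $\Gamma\subset\mathbb R\times2J$ be connected. Suppose that $\Gamma$ contains a point $(t_0,y_0)$ and a point $(t^*,F(t^*))$ with $F(t^*)\in J$. Then $\Gamma$ contains a point $(t',y')$ such that $|y'-F(t')|\le\eta$ and $t'\in I$ for some $I\in\mathcal I(t_0)$.*

*Proof.* Apply Lemma 1 with $3R$ in place of $R$, and put $\xi=\eta/(8\nu)$.

**Step 1: the family $\mathcal J$.** By Lemma 1(c), we can compute a set $V\subset\mathbb Q$ with $0\in V$ and $|V|\le\nu$ such that each number (1) of modulus at most $3R$ has its real part within $\xi$ of $V$. Let
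$$U=\{y\in\mathbb R\mid \operatorname{dist}(y,V)<2\xi\}.$$
The closures of the components of $U$ that meet $[-R,R]$ are the *short* intervals. Each has length at most $\eta/2$.

For $c\in[-2R,2R]\setminus U$, put $\rho=\frac12\operatorname{dist}(c,V)\in[\xi,R]$. The disc $|y-c|<\rho$ lies in $|y|\le3R$. It contains none of the numbers (1), because $2\rho-\xi\ge\rho$. Call $J_c=[c-\rho/100,\,c+\rho/100]$ a *regular* interval.

Place rational centers at geometrically increasing distances from the points of $V$. This covers $[-2R,2R]\setminus U$ with $O(\nu\log(R/\xi))$ regular intervals. These and the short intervals form $\mathcal J$.

**Step 2: the roots near $t_0$.** Fix a regular $J_c\in\mathcal J$. At each complex solution of $F^{[i]}=c$, the corresponding inverse branch has derivative of modulus at least $1/L$. By Koebe's theorem, these solutions are at least $\xi/(4L)$ apart. In particular, nonreal solutions are at distance at least $\xi/(8L)$ from the real axis.

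Let $S_i$ be the set of real solutions. Call $\tau\in S_i$ *near* if at most one point of $S_i$ lies strictly between $t_i$ and $\tau$. If $\tau\in S_{i-1}$ is near, then so is $f_i(\tau)\in S_i$. Indeed, each point of $S_i$ strictly between $t_i$ and $f_i(\tau)$ has a preimage strictly between $t_{i-1}$ and $\tau$.

We can therefore work backward from $S_p=\{c\}$. Take all real preimages under $f_i$ of the current list, and keep the nearest three on each side of an approximation to $t_{i-1}$. If the orbit has escaped by that level, keep the three smallest and the three largest instead. An approximation with error below $\xi/(16L)$ puts at most one candidate on the wrong side, so no near point is lost. We end with at most six points of $S_0$, including all the near ones.

At each root computed here, separation gives $|f_i'|\ge|\alpha_i|(\xi/4L)^{\deg f_i-1}$. Thus each backward step multiplies small errors by a moderate factor, and polynomially many bits suffice for the whole recursion.

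**Step 3: the local models.** For $\tau\in S_0$, let $\phi_\tau$ be the inverse branch of $F$ with $\phi_\tau(c)=\tau$. Put $\ell=\rho|\phi_\tau'(c)|$, so that $\xi/L\le\ell\le4B_0$. Then $|F-c|<R$ on the disc $|t-\tau|<\ell/4$, and (2) gives
$$E_\tau:=\phi_\tau(2J_c)\subset[\tau-\ell/40,\ \tau+\ell/40].$$
For each retained $\tau$, choose a rational interval $I$ that contains the right-hand side and satisfies $2I\subset[\tau-\ell/8,\tau+\ell/8]$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $d$ at $\tau$ has error at most $R2^{-d}$ on $2I$. Take $d=\lceil\log_2(2R/\eta)\rceil$ and round to obtain $T_I$ satisfying (i).

To compute the Taylor polynomial, pass the series $\tau+z$ through the layers modulo $z^{d+1}$. By Lemma 1(a) and Cauchy's estimates, the coefficients at level $i$ are at most $B_i(4L/\xi)^d$. Each layer again multiplies errors by a moderate factor, so polynomial precision suffices.

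Let $\mathcal I(t_0)$ consist of these intervals, over all regular $J_c\in\mathcal J$. If the orbit of $t_0$ is found bounded, add one interval containing $t_0$, of length $\eta/(4L)$. Its polynomial is a constant within $\eta/2$ of $F(t_0)$, and (i) follows from Lemma 1(b).

**Step 4: proof of (ii).** First let $J=J_c$ be regular. The real preimage of $2J$ is the disjoint union of the intervals $E_\tau$, $\tau\in S_0$. Say $t^*\in E_{\tau^*}$. If $\tau^*$ is near, take $(t',y')=(t^*,F(t^*))$.

Otherwise, let $\tau$ be the second point of $S_0$ met strictly between $t_0$ and $\tau^*$, starting from $t_0$. It is near, and $E_\tau$ lies strictly between $t_0$ and $t^*$. The continuous function $t-\phi_\tau(y)$ therefore changes sign on $\Gamma$. At one of its zeros we have $t'\in E_\tau$ and $y'=F(t')$.

Now let $J$ be short, so that any two points of $2J$ differ by at most $\eta$. If $F(t_0)\in J$, take $(t_0,y_0)$. Otherwise there is a point $t''$ between $t_0$ and $t^*$ at which $F$ equals an endpoint $e$ of $J$. Since $e\in[-2R,2R]\setminus U$, it belongs to a regular interval.

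Apply the regular case to the horizontal segment from $(t_0,e)$ to $(t'',e)$. It yields a point $t'$ in a listed interval, between $t_0$ and $t^*$, with $F(t')=e$. By connectedness, $\Gamma$ contains some point $(t',y')$, and $|y'-e|\le\eta$. $\square$

## 3. Global Solutions

It remains to choose the points $t_0$. We use the following result of Grigoriev and Pasechnik [4, Theorem 1.2]. *For fixed $k$, a finite set of real algebraic points meeting every connected component of the real zero set of a $Q$-polynomial can be computed in polynomial time.*

**Lemma 2.** *Fix $k$ and $s$. Let $H_0,C_1,\dots,C_s$ be $Q$-polynomials such that $\{x\mid \text{all }C_i(x)\le1\}$ lies in a given ball, and let $0<\eta<1$. One can compute in polynomial time a finite set $\Sigma$ of algebraic points with the following property. Every $x^*$ with all $C_i(x^*)\le0$ is joined to $\Sigma$ by a connected set on which $H_0\le H_0(x^*)$ and all $C_i\le\eta$.*

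*Proof.* Choose a moderate $K$ exceeding $|H_0|$ on the ball, and put
$$H(x,w)=(H_0(x)+K)^2+\frac{4K^2}{\eta^2}\sum_{i=1}^s\big(C_i(x)+w_i^2\big)^2.$$
After adjoining the $w_i$ to $Q$, write $H=G\circ Q$. Then
$$\|\nabla H\|^2=\sum_{a,b}\partial_aG(Q)\,\partial_bG(Q)\,\langle\nabla q_a,\nabla q_b\rangle.$$
The inner products have degree at most two, so this is again a polynomial in a fixed number of quadratics. We can therefore sample every component of the critical set of $H$. Let $\Sigma$ consist of the $x$-parts of the samples.

Put $w_i^*=\sqrt{-C_i(x^*)}$ and $\lambda=H(x^*,w^*)=(H_0(x^*)+K)^2\le4K^2$. Let $\Omega$ be the component of $\{H\le\lambda\}$ containing $(x^*,w^*)$. On $\Omega$ we have $H_0\le H_0(x^*)$ and $|C_i+w_i^2|\le\eta$. In particular, $\Omega$ is compact.

The sublevel set has finitely many components, so a minimizer of $H$ on $\Omega$ is a local minimizer on the whole space, and hence is critical. A polynomial has finitely many critical values, so $H$ is constant on the component of the critical set through this point. That component lies in $\Omega$ and contains a sample. The projection of $\Omega$ is the required set. $\square$

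We can now prove the main result.

**Theorem 2.** *For fixed $k,s,m$, a deterministic algorithm solves $(\mathcal P)$, including the coupled form, to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The dimension, the depths of the chains and all degrees are part of the input.*

*Proof.* Include $\|x\|^2$ in $Q$. We use induction on $m$, for all fixed $k$ and $s$.

If $m=0$, apply Lemma 2 with $\eta=\varepsilon/2$. Among the points of $\Sigma$ that satisfy the constraints within $\eta$, choose one of least objective value and round it. If there is no such point, the problem is infeasible.

Let $m\ge1$. Replace $u_1$ everywhere, including in $u_2,\dots,u_m$, by an independent variable $y$. This gives a *lifted* objective $\tilde P(x,y)$ and lifted constraints. By Lemma 1(b), there is an $\eta\le\varepsilon/8$, with $1/\eta$ moderate, such that:

$(*)$ If $(x,y)$ satisfies the lifted constraints within $1$, then moving $y$ by at most $2\eta$ changes $\tilde P$ and every constraint function by at most $\varepsilon/8$.

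Apply Theorem 1 to $F_1$ with this $\eta$. We construct a list $\mathcal I$ such that every feasible $x^*$ admits an $I\in\mathcal I$ and a pair $(x',y')$, satisfying the lifted constraints within $\eta$, with
$$u_0(x')\in I,\qquad |y'-F_1(u_0(x'))|\le\eta,\qquad \tilde P(x',y')\le P(x^*).\tag{3}$$

In the uncoupled form, apply Lemma 2 to $P_0$ with the constraints $C_i\le0$ and $\|x\|^2\le R$. Let $\mathcal I$ be the union of the families $\mathcal I(u_0(x_0))$ over $x_0\in\Sigma$. If $\Omega$ joins $x^*$ to $\Sigma$ as in that lemma, then Theorem 1(ii), applied to $\Gamma=u_0(\Omega)\times\{u_1(x^*)\}$, gives (3).

In the coupled form, adjoin $y$ to $Q$. For each $J\in\mathcal J$, apply Lemma 2 to $\tilde P$ with the lifted constraints and the constraint $y\in J$, using tolerance $\min\{\eta,|J|/2\}$. Form $\mathcal I$ from all the samples as before. Given $x^*$, choose $J$ containing $u_1(x^*)$, and let $\Omega$ join $(x^*,u_1(x^*))$ to a sample. Its image under $(x,y)\mapsto(u_0(x),y)$ is a connected subset of $\mathbb R\times2J$, so Theorem 1(ii) again gives (3).

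For $I\in\mathcal I$, define $(\mathcal P_I)$ by substituting $y=T_I(u_0(x))$ in the lifted problem, relaxing its constraints by $\varepsilon/4$, and adding the constraint $u_0(x)\in I$. Since $T_I\circ u_0$ is a $Q$-polynomial of polynomial size, this problem has the form $(\mathcal P)$ with $m-1$ chains and $s+4$ constraints $C_i$. By induction, solve it to accuracy $\min\{\varepsilon/8,|I|/2\}$.

Every returned point $\hat x$ has $u_0(\hat x)\in2I$. By Theorem 1(i) and $(*)$, it satisfies the original constraints within $\varepsilon/2$, and its reported value is within $\varepsilon/4$ of $P(\hat x)$.

Conversely, let $x^*$ be feasible and take $I,x',y'$ from (3). Then $|y'-T_I(u_0(x'))|\le2\eta$. By $(*)$, the point $x'$ is feasible for $(\mathcal P_I)$, with value at most $P(x^*)+\varepsilon/8$. That subproblem therefore reports a value at most $P(x^*)+3\varepsilon/8$.

Output the point with the least reported value, or report infeasibility if no point is returned. The output satisfies $P(\hat x)\le P(x^*)+5\varepsilon/8$. Each of the $m$ levels of recursion creates polynomially many subproblems of polynomial size. $\square$

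For the model problem, no radius needs to be supplied.

**Theorem 3.** *Let $P^*$ be the minimum of $(\mathcal P_{n,p})$. A rational $\hat x$ with $P(\hat x)\le P^*+\varepsilon$, and its value to within $\varepsilon$, can be computed in time polynomial in the input length, $\log(1/\varepsilon)$ and $\log(2+|P^*|)$.*

*Proof.* There is a moderate $Y\ge1$ such that $f_i(y)\ge y^{3/2}$ for all $i$ and all $y\ge Y$. Hence $F(y)\ge y^{3/2}$ for $y\ge Y$, while $F\ge\min f_p$ everywhere. It follows that $F(\Lambda(x))\ge\mu\|x\|^3-C'$ with $1/\mu$ and $C'$ moderate. The cubic term dominates the quadratic ones, so for some moderate $C$,
$$\|x\|^2+|F(\Lambda(x))|\le C+2P(x)\qquad\text{for all }x.\tag{4}$$

Run Theorem 2 with $R=1,2,4,\dots$ until it reports a value $\hat v$ with $C+2(\hat v+1)\le R$. Since $P^*\le\hat v+1$, inequality (4) shows that every global minimizer is then feasible. Thus $P(\hat x)\le P^*+\varepsilon$. The stopping test is met as soon as $R\ge C+2P^*+6$. $\square$

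**Remark 1.** The term $\log(2+|P^*|)$ measures the length of the integer part of the answer, so it cannot be removed.

## 4. One-Dimensional Problem

Theorem 2 requires that the chains be arranged in series and that their number be fixed. Both requirements are needed already for $n=1$, unless P = NP. In Theorems 4 and 5 the objective has a moderate Lipschitz constant near the given interval, by Lemma 1(b). Solving to a suitable accuracy, with $1/\varepsilon$ moderate, would therefore decide the stated gap.

Throughout, $f(y)=y^2-2$, so that $f^{\circ p}(2\cos\theta)=2\cos(2^p\theta)$.

### 4.1 Two parallel chains

**Theorem 4.** *Given two chains $F,\tilde F$ of quadratics with positive leading coefficients and an integer $c\ge1$, it is NP-hard to distinguish $\min_{[1,c]}(F+\tilde F)\le\frac14$ from $\min_{[1,c]}(F+\tilde F)\ge\frac34$.*

*Proof.* Given positive integers $a,b,c$, it is NP-complete to decide whether $u^2\equiv a\pmod b$ for some integer $1\le u\le c$ [13, 14]. If such a $u$ exists, it is a zero of
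$$\Psi(x)=\sin^2\pi x+\sin^2\big(\pi(x^2-a)/b\big).$$

If none exists, then $\Psi\ge\gamma:=(2bc)^{-2}$ on $[1,c]$. To see this, let $u$ be an integer nearest to $x$. If $|x-u|\ge1/(4c)$, the first term is at least $(2c)^{-2}$. Otherwise $|x^2-u^2|\le\frac12$, so $(x^2-a)/b$ is at distance at least $1/(2b)$ from $\mathbb Z$, and the second term is at least $b^{-2}$.

For $|\sigma|\le2^{p+1}$,
$$f^{\circ p}(4^{-p}\sigma^2-2)=2\cos\big(2^{p+1}\arcsin(2^{-p-1}\sigma)\big)=2\cos\sigma+O(4^{-p}|\sigma|^3).$$
Let $\varpi$ be a rational approximation to $\pi$, and put
$$F(w)=\frac1{4\gamma}\Big[f^{\circ p}\big(4^{-p}\varpi^2(w-\tfrac12)^2-2\big)\Big]^2.$$
Taking $p$ and the length of $\varpi$ of order $\log(2abc)$ gives $|F(w)-\gamma^{-1}\sin^2\pi w|\le\frac18$ for $|w|\le c^2+a$. With $\tilde F(x)=F((x^2-a)/b)$, we obtain $|F+\tilde F-\Psi/\gamma|\le\frac14$ on $[1,c]$. $\square$

### 4.2 Energies at many levels

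Del Pia and Khajavirad [15] show that minimizing a quartic over a box is NP-hard when its interaction graph is a path. In the next theorem there is only one free variable, and all the other values along the path are produced by a fixed map.

**Theorem 5.** *Given $g_0,\dots,g_N\in\mathbb Q[y]$, it is NP-hard to distinguish whether*
$$\min_{|x|\le2}\ \sum_{j=0}^Ng_j\big(f^{\circ3j}(x)\big)$$
*is at most $\frac14$ or at least $\frac34$.*

*Proof.* We make the orbit spell out a string of digits, and use the costs to force these digits to record a computation.

**Step 1: digits.** Write $f^{\circ3j}(x)=2\cos\pi(\frac27+\frac{z_j}4)$, with the angle in $[0,\pi]$. For $\beta\in\{0,1\}$, define the window $W_\beta=[\beta-\frac17,\beta+\frac13]$. Multiplying the angle by $8$ shows that
$$z_j\in W_\beta\ \Longrightarrow\ z_j=\beta+z_{j+1}/8.$$

Some positions $j$ will be declared *blank*. Call $x$ *legal* if each $z_j$, $0\le j\le N$, lies in a window $W_{\beta_j}$, with $\beta_j=0$ at blank positions. Every such digit string is realized by $z_j=\sum_{i=j}^N\beta_i8^{j-i}$, which lies in $[\beta_j,\beta_j+\frac17]$. A *digit cost* is a function $\sum_j\gamma_j(\beta_j,z_j)$ of legal $x$, where the $\gamma_j$ are rational polynomials.

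**Step 2: rounds.** We reduce from Exact Cover [14]. Given $A_1,\dots,A_K\subset\{0,\dots,l-1\}$, put $a_i=\sum_{e\in A_i}8^e$ and $X^*=\sum_{e<l}8^e$.

Let $N=K(r+1)$, with $r\ge7(l+1)$ to be chosen, and divide the first $N$ positions into $K$ rounds of length $r+1$. Round $i$ consists of one digit $b_i$, then blanks, then seven blocks of $l+1$ digits each. Let $n_i$ be the integer written in base $8$ by the seven blocks together. Let $D_i$ be the value of $z$ at the start of the round, and let $D_{K+1}=z_N$. With $\delta=8^{-r}$,
$$D_i=b_i+\delta Z_i,\qquad Z_i=n_i+D_{i+1}/8,\qquad |D_i|,\,|D_{i+1}|\le2.\tag{5}$$

Put $X_i=\sum_{j\le i}a_jb_j$, $Y_i=8^lb_i+X_i$ and $c_j=\sum_{e=0}^{j-1}8^{e(l+1)}$. Call round $i$ *correct* if each of its blocks represents $Y_i$.

If the earlier rounds are correct, then $Y_i$ has $l+1$ digits, each at most $2$. Round $i$ is then correct exactly when $n_i=c_7Y_i$, and in that case each block begins with $b_i$. All rounds can be made correct exactly when the sets with $b_i=1$ are pairwise disjoint.

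Suppose that rounds $1,\dots,i$ are correct. At the start of the $j$th block from the end of round $i$, the digit is $b_i$ and
$$8^{j(l+1)-1}z=c_jY_i+D_{i+1}/8,\qquad j=1,\dots,7.$$
The $c_j$ are distinct. By the Vandermonde determinant, the powers of these seven linear forms span all polynomials of degree at most $6$ in $(Y_i,D_{i+1})$.

Hence, for every $H(b,X,D)$ of degree at most $6$ in $(X,D)$, we can compute a digit cost $\mathcal L_i(H)$ that equals $H(b_i,X_i,D_{i+1})$ whenever rounds $1,\dots,i$ are correct. At every legal $x$,
$$|\mathcal L_i(H)|\le2^{O(l)}\|H\|,\tag{6}$$
where $\|H\|$ bounds the coefficients for $b=0,1$. This estimate does not depend on $r$. We also set $\mathcal L_0(H)=H(0,0,D_1)$.

**Step 3: enforcing the rounds.** Define the cubic
$$E_i(X,D)=\delta^{-1}D(D-1)(2D-1)-c_7\big(X+(8^l+a_i)D\big).$$
Substituting (5) gives
$$E_i(X_{i-1},D_i)=n_i-c_7Y_i+D_{i+1}/8+\delta e_i,$$
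where
$$e_i=(6b_i-3)Z_i^2+2\delta Z_i^3-c_7(8^l+a_i)Z_i,\qquad |e_i|\le2^{O(l)}.$$

If round $i$ is correct, then $Z_i=c_7(8^lb_i+X_i)+D_{i+1}/8$. In that case
$$E_i(X_{i-1},D_i)^2=D_{i+1}^2/64+\delta H_i(b_i,X_i,D_{i+1}),$$
where $H_i$ has degree at most $6$ in $(X,D)$ and $\|H_i\|\le2^{O(l)}$, uniformly in $r$. Define the digit costs
$$v_i=\mathcal L_{i-1}(E_i^2)-D_{i+1}^2/64-\delta\mathcal L_i(H_i)\quad(i\le K),\qquad v_{K+1}=\mathcal L_K\big((X-X^*)^2\big).$$

Assume that the rounds before $i$ are correct. If round $i$ is correct, then $v_i=0$. If it is not, then $|n_i-c_7Y_i|\ge1$, and (6) gives
$$v_i\ge\tfrac9{16}-\tfrac1{16}-2^{O(l)}\delta\ge\tfrac14$$
for a suitable $r=O(l)$. Fix this $r$.

Let $B$ be a moderate bound for all $|v_i|$ at legal points, and put
$$M=4(KB+1),\qquad v=\sum_{i=1}^{K+1}M^{K+1-i}v_i.$$
If $i$ is the first incorrect round, then $v\ge M^{K-i}(M/4-KB)\ge1$. If all rounds are correct, then $v=(X_K-X^*)^2$. Thus an exact cover gives a digit string with $v=0$. If there is no exact cover, then $v\ge1$ at every legal point.

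**Step 4: polynomial costs.** The two windows correspond to disjoint compact intervals of $y$ inside $[-\sqrt2,\sqrt2]$. There $z$ is an affine function of $\arccos(y/2)$, whose Maclaurin series converges geometrically. The digit $\beta$ is approximated there within $\frac1{10}$ by a fixed rational polynomial. Composing with $3s^2-2s^3$ triples the degree and turns an error $e\le\frac1{10}$ into an error at most $4e^2$. So both $z$ and $\beta$ can be approximated within $2^{-d}$ by rational polynomials computed in time polynomial in $d$.

Writing $v=\sum\gamma_j(\beta_j,z_j)$, we thus obtain $\tilde g_j\in\mathbb Q[y]$ within $1/(8N+8)$ of $\gamma_j$ on the windows.

By Weierstrass's theorem, there is a rational polynomial $\omega_j(y)$ with two properties. It satisfies $|\omega_j|\le\frac12$ when $z\in[\beta,\beta+\frac17]$ for a digit $\beta$ permitted at position $j$. It satisfies $|\omega_j|\ge2$ on the part of $[-2,2]$ outside the permitted windows. Two fixed polynomials suffice, one for blank positions and one for the others. Put $g_j=\tilde g_j+\omega_j^{2d}$, with polynomially bounded $d$ such that
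$$4^d\ge8N+8+\sum_j\max_{[-2,2]}|\tilde g_j|.$$

At an illegal point the total cost is at least $1$, and at a legal point it is at least $v-\frac18$. At the point that realizes an exact cover as in Step 1, it is at most $\frac18+\frac18$. $\square$

### 4.3 The number of local minimizers

For order $8$ and $n=1$, Gao [1] also classifies all local extrema. At general depth, even counting them is hard, although Theorem 3 finds the global minimum.

**Theorem 6.** *Counting the local minimizers of $(\mathcal P_{1,p})$ is #P-hard, even for $A=0$.*

*Proof.* We use the standard #P-hard knapsack counting problem. Given positive integers $w_1,\dots,w_r$ with sum $\bar w$, and $W\in\mathbb Z+\frac12$ with $|W|<\bar w$, it asks for the number $\mathcal N$ of vectors $s\in\{\pm1\}^r$ with $\sum w_is_i>W$.

Let $\kappa$ be a sufficiently small constant multiple of $\bar w^{-2}$. Put $d=r+1$, $\kappa_i=\kappa w_i$ for $i\le r$, and $\kappa_d=\kappa^2$. Define
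$$y_0=x,\qquad y_i=\frac{y_{i-1}^2-1}{2\kappa_i},\qquad F=(y_d^2-1)^2.$$
Since $y_{i-1}=\pm\sqrt{1+2\kappa_iy_i}$, the set $\{|y_d|\le2\}$ consists of $2^d$ disjoint intervals, indexed by the signs $s_0,\dots,s_r$ of $y_0,\dots,y_r$. The function $y_d$ maps each of them bijectively onto $[-2,2]$. On these intervals $y_i=s_i+O(\kappa\bar w)$ for $i\le r$, so the chain rule gives
$$\kappa_1\cdots\kappa_d\,|F'|=4|y_d(y_d^2-1)|\Big(1+\kappa\sum_{i=1}^rw_is_i+O(\kappa^2\bar w^2)\Big).\tag{7}$$

The polynomial $F$ has degree $2^{d+2}$ and $2^{d+1}$ real double zeros. Hence all zeros of $F'$ are real and simple, and $\log|F'|$ is strictly concave between them. Let $h>0$. A gap between consecutive zeros of $F$ contains exactly one local minimizer of $F-hx$ if $\max F'>h$ on that gap, and none if $\max F'<h$. Outside the gaps there is exactly one more, to the right of all the zeros.

Choose a rational $h$ with
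$$\kappa_1\cdots\kappa_d\,h=\tfrac8{3\sqrt3}\big(1+\kappa W+O(\kappa^2)\big).$$
The maximum of $4|y(y^2-1)|$ on $[0,1]$ is $8/(3\sqrt3)$. By (7), each of the $2^d$ gaps on which $|y_d|\le1$ contributes a minimizer exactly when $\sum w_is_i>W$. As $s_0$ is free, these gaps contribute $2\mathcal N$.

Each of the other $2^d-1$ gaps contains a point with $|y_d|=2$ and $F'>0$. The first factor in (7) equals $24$ there, so all these gaps contribute. The total is $2^d+2\mathcal N$. $\square$

## 5. Applications

### 5.1 Concentric wells

Take
$$P(x)=f^{\circ p}(\|x\|^2-2)+\tfrac12x^TAx-h^Tx$$
with $A$ positive definite. On $\|x\|=2\cos\theta$ the potential equals $2\cos(2^{p+1}\theta)$, so it attains its minimum $-2$ on $2^{p-1}$ concentric spheres.

The quadratic part decreases strictly along every segment ending at $x_0=A^{-1}h$. Consequently none of these spheres can strictly separate a global minimizer from $x_0$. As $h$ varies, the minimizer visits every well, but for given $h$ only the shell containing $x_0$ matters. Theorem 1 extends this observation to arbitrary chains, and Lemma 2 supplies the replacements for $x_0$ when $A$ is indefinite or nonconvex constraints are imposed.

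### 5.2 Composite approximations

Chains are used as inexpensive approximants of high degree [16]. Suppose that $|F|\le R$ on $[a,b]$ and that $G$ is any bivariate polynomial. The coupled form of Theorem 2, applied to $\pm G$ and combined with Lemma 1(b), computes
$$\max_{a\le t\le b}|G(t,F(t))|$$
to any requested number of bits in polynomial time. For example, $G(t,y)=ty-t$ on $[0,1]$ gives, for odd $F$, the uniform error of $tF(t)$ as an approximation to $|t|$ on $[-1,1]$.

### 5.3 Trees of chains

Fix a rooted tree. Put a variable $x\in[a,b]$ at its root, a chain on each edge, and a polynomial energy at each vertex. Minimize the total energy subject to a bound on all vertex values.

If no vertex has two or more children, Theorem 2 solves this problem in polynomial time. Otherwise it is NP-hard by Theorem 4: place the two chains of that theorem below a branching vertex, and the identity on all other edges. This classifies every fixed tree.

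## 6. Conclusions

A single nested potential can be globally minimized in time polynomial in its depth, despite its exponential order. The reason is that it has few critical values, so only a few of its branches need to be examined. Hardness appears with two parallel chains, with energies at unboundedly many levels, and with the counting of local minimizers.

The algorithm works to a prescribed accuracy, and we have not optimized its exponent. Two questions remain open here: the complexity of comparing the minimum exactly with a given rational number, and whether Theorem 5 persists when the energies have bounded degree.
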